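# Set-valued approximations and bisection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equation $F(x)=0$ in $R^n$ whose residual satisfies $F(x)\in\mathcal A(x-x^*)$, where $\mathcal A$ is a compact convex set of nonsingular matrices that is not known to the solver. Suppose that $m$ linear functionals, also unknown, separate all images $\mathcal Ad$, $d\ne0$, from the origin with relative margin $1/\kappa$. Suppose also that the starting point is within distance $R$ of $x^*$, and that the inclusion holds within distance $32\kappa R$ of the starting point. We give a deterministic method which, knowing $m$, $\kappa$ and $R$, finds $x^*$ to accuracy $\epsilon$ with $n(n+1)\ln(R/\epsilon)+O(n^2(2m)^n\ln 2\kappa)$ values of $F$. If the rows of $\mathcal A$ vary independently, the leading term becomes $n\log_2(R/\epsilon)$. As an application, a locally Lipschitz equation whose only solution in a given ball is interior and has a nonsingular Clarke generalized Jacobian can be solved at an asymptotic linear rate depending on $n$ alone. Neither derivatives nor semi-smoothness are required. All bounds count evaluations of $F$, not arithmetic operations.

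**Key words.** set-valued approximation – plenary sets – generalized Jacobian – bisection – Borsuk–Ulam theorem

## 1. Introduction

Let $F$ be a mapping from $R^n$ to $R^n$ with a zero $x^*$. When $n=1$ and the slopes of $F$ lie in an interval that excludes zero, bisection gains one binary digit of $x^*$ per evaluation. It does not need to know the interval, and its rate does not depend on how close the interval comes to zero. In this paper we ask how much of this survives when the interval is replaced by a convex set of nonsingular matrices.

Such sets supply the standard regularity assumption for nonsmooth Newton's methods. Qi and Sun [14] proved local superlinear convergence when the Clarke generalized Jacobian $\partial F(x^*)$ is nonsingular and $F$ is semi-smooth. Without semi-smoothness the iteration can cycle, as Kummer [11] showed. Xu [18] replaced semi-smoothness by the existence of a point-based set-valued approximation (*PBSVA*) and admitted all matrices in its plenary hull.

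That iteration needs an element of the approximation at every step, and the examples in [18] that go beyond semi-smoothness are built from $x^*$. The difficulty is intrinsic. Gfrerer and Outrata [6] proved that a mapping with a semismooth derivative on an open set, that is, an approximation serving every point at once, is semi-smooth in the sense of Gowda.

We show that the mere existence of a convex nonsingular approximation can be exploited, without access to any of its elements. We call $\mathcal A$ an *enclosure* if $F(x)\in\mathcal A(x-x^*)$. We measure it by the number $m$ of linear functionals used to separate the sets $\mathcal Ad$ from zero, and by the reciprocal $\kappa$ of their margin. The main result is a method that uses at most
$$1+n(n+1)\big[\ln(R/\epsilon)+2(2m)^n\ln(24\kappa)\big]$$
evaluations. Here $R$ bounds the initial error, and the enclosure must hold on the ball of radius $32\kappa R$ about the starting point. The method is told only $m$, $\kappa$ and $R$. For fixed $n$ and $m$, ill-conditioning therefore costs an additive logarithm.

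Every compact convex nonsingular set has a finite $m$. Sets with independently varying rows, such as regular interval matrices, have $m=n$ however ill-conditioned they are. For them the method is guided by the signs of the components of $F$, and it gains one binary digit every $n$ evaluations.

The closest earlier results concern contractions in a given norm. Chen, Li and Yannakakis [2] found fixed points of $\ell_\infty$-contractions with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$, by evaluating at balanced points. Haslebacher, Lill, Schnider and Weber [7] obtained a polynomial bound for all $\ell_p$-norms through a centerpoint theorem. In both papers the geometry that turns a function value into a cut is known in advance.

Here that geometry is unknown and ranges over an infinite-dimensional class. We show that it can always be replaced by one described by finitely many vectors. We then bisect in the joint space of solutions and geometries, using the Borsuk–Ulam theorem to find the next point.

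The paper is arranged as follows. Section 2 introduces enclosures and proves their finite description. Section 3 converts that description into tests and shows that balanced points exist. Section 4 presents the method and its bounds. Section 5 treats the Clarke generalized Jacobian, the C-subdifferential and polytopes of matrices, and states what remains open.

## 2. Enclosures and their sides

### 2.1. Basic definitions and notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B$ for the closed unit ball of either, and $B(x,r)=x+rB$. The coordinate vectors are $e_1,\dots,e_n$.

For $0<\delta\le1$, the unit ball of a $k$-dimensional normed space has a $\delta$-net that contains $0$ and has at most $(3/\delta)^k$ points. We also use the Borsuk–Ulam theorem [13]: every odd continuous mapping from the sphere $S^k$ to $R^k$ has a zero.

A set of matrices is *nonsingular* if all its elements are. For a nonempty compact nonsingular set $\mathcal A\subset R^{n\times n}$, put
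$$\alpha=\min_{A\in\mathcal A,\ \|d\|=1}\|Ad\|,\qquad \beta=\max_{A\in\mathcal A}\|A\|,\qquad \operatorname{cond}\mathcal A=\beta/\alpha .$$
We call $\mathcal A$ a *product set* if $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_n$, meaning that row $i$ ranges over $\mathcal A_i\subset R^n$ independently of the other rows.

**Definition 1.** *Let $F(x^*)=0$. A compact set $\mathcal A\subset R^{n\times n}$ is an enclosure of $F$ at $x^*$ on a set $D$ if*
$$F(x)\in\mathcal A(x-x^*)\quad\text{for all }x\in D.\tag{1}$$

Enclosures are close to Ioffe's prederivatives [9] and to the slope enclosures of interval analysis [10]. Condition (1) involves only the images $\mathcal Ad$. It is therefore unchanged if $\mathcal A$ is replaced by its plenary hull $\{A: Ad\in\mathcal Ad\text{ for all }d\}$, see [17]. For a nonsingular enclosure, (1) gives
$$\alpha\|x-x^*\|\le\|F(x)\|\le\beta\|x-x^*\|,\qquad x\in D.\tag{2}$$

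Following [18], a mapping $\mathcal AF$ whose values are nonempty sets of matrices is a *PBSVA* of $F$ at $x^*$ if
$$\sup_{A\in\mathcal AF(x)}\|F(x)-F(x^*)-A(x-x^*)\|=o(\|x-x^*\|).$$

**Proposition 1.** *Let $F(x^*)=0$.*

*(a) Let $F$ be locally Lipschitz and let $D$ be a convex set containing $x^*$. Every compact convex set that contains $\partial F(x)$ for all $x\in D$ is an enclosure on $D$.*

*(b) Let $\mathcal AF$ be a PBSVA at $x^*$ that is Hausdorff upper semi-continuous at $x^*$, with $\mathcal AF(x^*)$ compact. For every $\tau>0$, the set $\mathcal AF(x^*)+\tau B$ is an enclosure on some neighbourhood of $x^*$.*

*Proof.* Part (a) follows from the mean value inclusion $F(x)-F(x^*)\in\operatorname{conv}\partial F([x^*,x])(x-x^*)$ of [4, Proposition 2.6.5].

For (b), let $d=x-x^*\neq0$ be small. Then $F(x)=Ad+r$ with $A\in\mathcal AF(x^*)+\frac\tau2B$ and $\|r\|\le\frac\tau2\|d\|$. The matrix $A+rd^T/\|d\|^2$ belongs to $\mathcal AF(x^*)+\tau B$ and maps $d$ to $F(x)$. □

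### 2.2. The number of sides

**Definition 2.** *Let $\kappa\ge1$. A compact convex nonsingular set $\mathcal A$ is $(m,\kappa)$-regular if there are unit vectors $u_1,\dots,u_m$, called its sides, such that for every $d\in R^n$ some index $j$ satisfies*
$$|\langle u_j,Ad\rangle|\ge\frac{\beta}{\kappa}\|d\|\quad\text{for all }A\in\mathcal A.\tag{3}$$

Condition (3) implies $\operatorname{cond}\mathcal A\le\kappa$. Since $\mathcal A$ is convex, the inner product in (3) has the same sign for all $A$.

For a compact convex nonsingular set $\mathcal A$, let $p(d)$ be the point of $\mathcal Ad$ nearest to the origin. The mapping $p$ is odd. It is continuous because $\mathcal Ad$ varies continuously with $d$ and the nearest point is unique. The projection inequality gives
$$\Big\langle Ad,\frac{p(d)}{\|p(d)\|}\Big\rangle\ge\|p(d)\|\ge\alpha\|d\|,\qquad A\in\mathcal A,\ d\ne0.\tag{4}$$

**Proposition 2.** *Let $\mathcal A$ be compact, convex and nonsingular, with $\operatorname{cond}\mathcal A\le\kappa$.*

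*(a) $\mathcal A$ is $(m,2\kappa)$-regular for some $m\le(5\kappa)^n$.*

*(b) If $\mathcal A$ is a product set, it is $(n,\sqrt n\kappa)$-regular with sides $e_1,\dots,e_n$.*

*Proof.* (a) Take as sides a maximal $1/(2\kappa)$-separated subset of the unit sphere. It has at most $(1+4\kappa)^n$ points. Given $d\ne0$, choose $u_j$ within $1/(2\kappa)$ of $p(d)/\|p(d)\|$. By (4), $\langle u_j,Ad\rangle\ge\beta\|d\|/(2\kappa)$ for all $A\in\mathcal A$.

(b) The set $\mathcal Ad$ is a box, so $|(Ad)_i|\ge|p_i(d)|$ for all $A$ and $i$. Some coordinate satisfies $|p_i(d)|\ge\alpha\|d\|/\sqrt n$. □

*Example 1.* Let $V(d)=\max_{j\le m}|\langle\xi_j,d\rangle|$ be a norm, let $T$ be a $\lambda$-contraction for $V$, and let $P,Q$ be nonsingular matrices. The mapping $F(x)=P(Qx-T(Qx))$ has the enclosure
$$\{P(I-S)Q:\ V(Sd)\le\lambda V(d)\text{ for all }d\}.$$
Indeed, any vector $v$ with $V(v)\le\lambda V(d)$ equals $Sd$ for such an $S$ of rank at most one. If $j$ attains the maximum in $V(Qd)$, then
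$$|\langle P^{-T}\xi_j,P(I-S)Qd\rangle|\ge(1-\lambda)V(Qd).$$
Thus $m$ sides suffice for all $P$, $Q$ and $\lambda<1$. These data affect only $\kappa$.

### 2.3. A finite description

The directions $d$ on which a side has a given sign form a convex cone. In general these cones cannot be described by finitely many parameters. We show that they contain polyhedral cones with a bounded number of generators that still cover the space.

Put $\eta=1/(8\kappa)$. Fix an $\eta$-net $\mathcal N$ of $B\subset R^n$ with $0\in\mathcal N$ and $|\mathcal N|\le(24\kappa)^n$. Let $I=\{\pm1,\dots,\pm m\}$, and use the convention $u_{-j}=-u_j$.

A *label set* is a nonempty subset $J$ of $I$ with at most $n$ elements and no pair $j,-j$. Label sets come in pairs $J,-J$, and we fix one representative of each pair. The number $q$ of pairs satisfies
$$2q\le M:=\min\{3^m,(2m)^n\}.\tag{5}$$

A *frame* is a family of vectors $w_J$, indexed by the label sets, such that $w_J\in\mathcal N$ for each representative and $w_{-J}=-w_J$. There are at most $(24\kappa)^{nq}$ frames. A frame defines the polyhedral cones
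$$C_j=\operatorname{cone}\{w_J: j\in J\},\qquad j\in I,$$
and $C_{-j}=-C_j$.

**Theorem 1.** *Let $\mathcal A$ be a nonempty set of matrices of norm at most $1$, and let $u_1,\dots,u_m\in B$. Suppose that for every unit vector $d$ some $j\in I$ satisfies $\langle u_j,Ad\rangle\ge7\eta$ for all $A\in\mathcal A$. Then there is a frame such that*

*(a) $\langle u_j,Ag\rangle\ge5\eta\|g\|$ for all $j\in I$, $g\in C_j$ and $A\in\mathcal A$;*

*(b) $\bigcup_{j\in I}C_j=R^n$.*

The proof uses the barycentric construction familiar from the nerve theorem [1]. Certificates indexed by sign patterns also appear in Rohn's study of regular interval matrices [16].

*Proof.* Let $\Sigma$ be the boundary of the cross-polytope. Choose a centrally symmetric triangulation of $\Sigma$ so fine that the directions $z/\|z\|$ of any two points of one simplex differ by at most $\eta$.

Give each vertex $v$ a label $j(v)\in I$ that satisfies the hypothesis for $d=v/\|v\|$. We may do this with $j(-v)=-j(v)$. For a simplex $\sigma$, let $J(\sigma)$ be the set of labels of its vertices.

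The direction $d$ of any point of $\sigma$ satisfies $\langle u_j,Ad\rangle\ge6\eta$ for all $j\in J(\sigma)$ and $A\in\mathcal A$. In particular, $J(\sigma)$ is a label set. For each representative $J$ that occurs as some $J(\sigma)$, let $w_J$ be a point of $\mathcal N$ within $\eta$ of such a direction. For all other representatives put $w_J=0$. Since $J(-\sigma)=-J(\sigma)$, the resulting frame satisfies
$$\langle u_j,Aw_{J(\sigma)}\rangle\ge5\eta\quad\text{for all }\sigma,\ j\in J(\sigma),\ A\in\mathcal A.\tag{6}$$

If $g\in C_j$, write $g=\sum\lambda_Jw_J$ with $\lambda_J\ge0$, using only nonzero generators. Then (6) gives $\langle u_j,Ag\rangle\ge5\eta\sum\lambda_J\ge5\eta\|g\|$. This proves (a).

Define $\Phi:\Sigma\to R^n$ by sending the barycenter of each simplex $\sigma$ to $w_{J(\sigma)}$ and extending affinely over the barycentric subdivision. Then $\Phi$ is odd and continuous.

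A maximal simplex of the subdivision corresponds to a chain $\sigma_0\subset\cdots\subset\sigma_{n-1}$ in which $\sigma_0$ is a vertex. The label $j$ of this vertex belongs to every $J(\sigma_i)$. Hence $\Phi$ maps the simplex into $C_j$, and by (6) it does not vanish there.

Let $d\ne0$. By the Borsuk–Ulam theorem, the projection of $\Phi$ onto the $(n-1)$-dimensional space $d^\perp$ has a zero. Thus some value of $\Phi$ is a nonzero multiple of $d$. Since $\bigcup_jC_j$ is a symmetric cone, it contains $d$. □

## 3. Tests and balanced points

### 3.1. Basic definition and properties

Keep $\eta=1/(8\kappa)$ and fix $\rho\in(0,1/4]$. A *test* is an odd continuous mapping $\varphi:R^n\to R^n$. It will be used to compare a conjectured displacement $d$ from the solution with an observed residual $v\ne0$. We use two rules.

- Under the *angle rule*, $\varphi(d)$ accepts $v$ if $\langle v,\varphi(d)\rangle\ge\eta\|v\|$.
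- Under the *sign rule*, we require $\|\varphi(d)\|_1\le1$ for all $d$. Then $\varphi(d)$ accepts $v$ if $\langle\operatorname{sgn}v,\varphi(d)\rangle=1$. Signs are taken componentwise, with $\operatorname{sgn}0=1$.

Both rules are invariant under positive scaling of $v$.

**Definition 3.** *A test $\varphi$ is valid for $\mathcal A$ if $\varphi(d)$ accepts $Ad'$ whenever $A\in\mathcal A$, $\|d\|\ge\rho$ and $\|d'-d\|\le\eta\|d\|$.*

**Proposition 3.**

*(a) There is a family of at most $(24\kappa)^{n(q+m)}$ tests that contains, for every $(m,\kappa)$-regular set, a test valid under the angle rule.*

*(b) Let $m=n$. There is a family of at most $(24\kappa)^{nq}$ tests that contains, for every $(n,\kappa)$-regular set with sides $e_1,\dots,e_n$, a test valid under the sign rule.*

*(c) Every compact convex nonsingular set with $\operatorname{cond}\mathcal A\le\kappa$ has a test valid under the angle rule.*

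*Proof.* Validity is unaffected by positive scaling of $\mathcal A$, so we assume $\beta=1$.

(a) For each frame and each choice of $u_1,\dots,u_m\in\mathcal N$, put
$$a_j(d)=\max\{0,\ \eta\|d\|-\operatorname{dist}(d,C_j)\},\qquad
\varphi(d)=\frac{\sum_{j\in I}a_j(d)u_j}{\max\{\eta\rho,\ \sum_{j\in I}a_j(d)\}}.\tag{7}$$
This mapping is continuous. It is odd because $a_{-j}(-d)=a_j(d)$. The tests (7) form the required family.

Let $\mathcal A$ be $(m,\kappa)$-regular. Its sides have margin $8\eta$ on unit vectors. Replacing them by nearest points $u_j$ of $\mathcal N$ leaves margin $7\eta$. Take these $u_j$ and the frame supplied by Theorem 1.

Let $A,d,d'$ be as in Definition 3. If $a_j(d)>0$, there is $g\in C_j$ with $\|g-d\|\le\eta\|d\|$. Theorem 1(a) and $\eta\le1/8$ give
$$\langle u_j,Ad'\rangle\ge5\eta(1-\eta)\|d\|-2\eta\|d\|\ge2\eta\|d\|\ge\eta\|Ad'\|.\tag{8}$$
By Theorem 1(b), $a_j(d)=\eta\|d\|\ge\eta\rho$ for some $j$. Hence $\varphi(d)$ is a convex combination of vectors $u_j$ satisfying (8), and it accepts $Ad'$.

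(b) Use (7) with $u_j=e_j$ for $j=1,\dots,n$, varying only the frame. Then $\|\varphi\|_1\le1$. For the frame of Theorem 1, inequality (8) shows that $\langle\operatorname{sgn}(Ad'),u_j\rangle=1$ whenever $a_j(d)>0$. The same equality holds for the convex combination $\varphi(d)$.

(c) Put $\varphi(d)=p(d)/\max\{\alpha\rho,\|p(d)\|\}$. For $\|d\|\ge\rho$ this is a unit vector, and (4) gives $\langle Ad',\varphi(d)\rangle\ge7\eta\|d\|\ge\eta\|Ad'\|$. □

### 3.2. Balanced points

A *hypothesis* is a pair $(y,\varphi)$ consisting of a point $y\in R^n$ and a test. Given finitely many hypotheses, we seek a point $x$ at which every possible residual is rejected by many of the vectors $\varphi(x-y)$.

Different tests need not have a common orientation, so the boundary argument used with Brouwer's theorem in [2,7] is not available. We pass to homogeneous coordinates $x=z/t$ and use oddness instead.

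**Theorem 2.** *Let $H$ be a nonempty finite set of hypotheses, and fix one of the two rules. There is $(z,t)\in S^n\subset R^n\times R$ with $t\ge0$ such that, for every $v\ne0$, the number of $(y,\varphi)\in H$ for which $\varphi(z-ty)$ accepts $v$ is at most*

*(a) $|H|/2$ under the sign rule;*

*(b) $n|H|/(n+1)$ under the angle rule.*

We call such a pair $(z,t)$ *balanced* for $H$. Part (b) is a relative of Rado's centerpoint theorem [15]. The integral in its proof is adapted from [7].

*Proof.* (a) The mapping
$$G(z,t)=\sum_{(y,\varphi)\in H}\varphi(z-ty)$$
from $S^n$ to $R^n$ is odd and continuous. It therefore has a zero, which we may take with $t\ge0$. At this zero, the numbers $\langle\operatorname{sgn}v,\varphi(z-ty)\rangle$ lie in $[-1,1]$ and sum to zero. At most half of them equal $1$.

(b) Let $\chi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\eta,\infty)$, and be affine in between. For $v\in S^{n-1}$ define
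$$b(v;z,t)=\frac1{|H|}\sum_{(y,\varphi)\in H}\chi\big(\langle v,\varphi(z-ty)\rangle\big),$$
and put
$$G(z,t)=\int_{S^{n-1}}v\,\max\Big\{0,\ \frac1{n+1}-b(v;z,t)\Big\}\,dv .$$
For $n=1$ the integral is a sum over two points. The mapping $G$ is continuous. It is odd because $b(v;-z,-t)=b(-v;z,t)$. Choose a zero with $t\ge0$.

Suppose that the open set $U=\{v\in S^{n-1}: b(v;z,t)<1/(n+1)\}$ is nonempty. Then $0\in\operatorname{conv}U$. Otherwise some $c\ne0$ would satisfy $\langle c,v\rangle\ge0$ on $U$, with strict inequality almost everywhere, and we would have $\langle c,G(z,t)\rangle>0$.

By Carathéodory's theorem, $0$ is a convex combination of points $v_0,\dots,v_n\in U$. For each hypothesis, some $i$ then satisfies $\langle v_i,\varphi(z-ty)\rangle\le0$. It follows that $\sum_ib(v_i;z,t)\ge1$, which contradicts the definition of $U$.

Thus $b(v;z,t)\ge1/(n+1)$ for every unit vector $v$. A hypothesis that accepts $v$ contributes zero to $b$, and any other contributes at most $1/|H|$. This proves (b). □

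## 4. Bisection methods

We now turn to the equation
$$F(x)=0.\tag{9}$$
A deterministic method chooses each point from the values of $F$ already obtained. Its cost is the number of evaluations.

Some structure is needed for this cost to be logarithmic in the accuracy. For general Lipschitz fixed point problems it grows like a power of $1/\epsilon$ whose exponent increases with the dimension [8].

Two kinds of methods avoid such growth. Nested bisection solves one coordinate at a time. It applies when suitable coordinate subsystems are uniquely solvable, and it costs an $n$-th power of a logarithm; see [5]. Cutting methods, such as those of [2,7], cost a single logarithm but require a known norm. The method below is of the second kind, with the unknown geometry included in the search. Its elimination scheme is the halving principle of learning theory [12].

We are given $x_0$, $R$, $\kappa\ge1$ and $0<\epsilon\le R$, where $\|x_0-x^*\|\le R$. Translating and scaling the variable only multiplies an enclosure by a positive number. We may thus assume $x_0=0$ and $R=1$. Put $\eta=1/(8\kappa)$ and $\rho=\epsilon/(4\kappa)$. Let $Y\subset B$ be an $\eta\rho$-net of $B$ with
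$$|Y|\le(96\kappa^2/\epsilon)^n.\tag{10}$$

**Method.** Choose a rule and a finite family $\mathcal T$ of tests. Put $H_0=Y\times\mathcal T$. For $k=0,1,\dots$, as long as $H_k\ne\emptyset$, perform the following steps.

1. Choose $(z,t)$ balanced for $H_k$, and put
$$x_{k+1}=\frac{z}{\max\{t,\eta/4\}}.\tag{11}$$
2. Evaluate $F(x_{k+1})$. If it is zero, return $x_{k+1}$.
3. Let $H_{k+1}$ consist of those $(y,\varphi)\in H_k$ for which $\varphi(z-ty)$ accepts $F(x_{k+1})$.

When no hypothesis remains, return an evaluated point $\hat x$ with the least residual norm.

By (11), all evaluated points lie in $32\kappa B$.

**Lemma 1.**

*(a) For any $F$, the method makes at most $1+\log_2|H_0|$ evaluations under the sign rule, and at most $1+(n+1)\ln|H_0|$ under the angle rule.*

*(b) Let $\mathcal A$ be a nonsingular enclosure of $F$ at $x^*\in B$ on $32\kappa B$, with $\operatorname{cond}\mathcal A\le\kappa$. If $\mathcal T$ contains a test valid for $\mathcal A$, then the returned point is within $\epsilon$ of $x^*$.*

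*Proof.* Part (a) follows from Theorem 2 and the inequality $\ln(1+1/n)\ge1/(n+1)$.

For (b), a point returned in Step 2 equals $x^*$ by (2). We may therefore assume that all hypotheses are eventually removed. Let $\varphi\in\mathcal T$ be valid, and choose $y\in Y$ with $\|y-x^*\|\le\eta\rho$. Consider the step at which $(y,\varphi)$ is removed, and let $x$ be the point evaluated. Put
$$t'=\max\{t,\eta/4\},\qquad d=z-ty,\qquad d'=z-t'x^*.$$
Then $d'=t'(x-x^*)$, so $t'F(x)=Ad'$ for some $A\in\mathcal A$. Moreover,
$$\|d\|\ge\sqrt{1-t^2}-t\ge1-2t.\tag{12}$$

Suppose that $t<\eta/4$. Then $\|d\|\ge1/2\ge\rho$ and $\|d'-d\|\le t+t'\le\eta/2\le\eta\|d\|$. By validity, the hypothesis would have been kept.

Hence $t'=t$ and $\|d'-d\|=t\|y-x^*\|\le\eta\rho$. If $\|d\|\ge\rho$, the hypothesis would again have been kept. Therefore $\|d\|<\rho\le1/4$, and (12) gives $t>3/8$. It follows that
$$\|x-x^*\|=\frac{\|d'\|}{t}\le\frac83(1+\eta)\rho\le3\rho.$$
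Finally, $\|F(\hat x)\|\le\|F(x)\|$ and (2) yield $\|\hat x-x^*\|\le3\kappa\rho\le\epsilon$. □

We can now state the main result. In the next three theorems, $\|x_0-x^*\|\le R$ and $0<\epsilon\le R$.

**Theorem 3.** *There is a deterministic method, depending only on $n,m,\kappa,x_0,R$ and $\epsilon$, with the following property. If $F$ has an $(m,\kappa)$-regular enclosure at $x^*$ on $B(x_0,32\kappa R)$, the method returns a point within $\epsilon$ of $x^*$ after at most*
$$1+n(n+1)\Big[\ln\frac R\epsilon+2M\ln(24\kappa)\Big],\qquad M=\min\{3^m,(2m)^n\},$$
*evaluations of $F$.*

*Proof.* Apply Lemma 1 with the angle rule and the family of Proposition 3(a). By (10) and $96\kappa^2\le(24\kappa)^2$,
$$\ln|H_0|\le n\ln(R/\epsilon)+n(q+m+2)\ln(24\kappa).$$
We have $q\le M/2$ by (5), and $M\ge2m\ge2$. Hence $q+m+2\le2M$. □

**Theorem 4.** *There is a deterministic method, depending only on $n,\kappa,x_0,R$ and $\epsilon$, with the following property. Suppose that $F$ has an enclosure at $x^*$ on $B(x_0,32\sqrt n\kappa R)$ which is a convex nonsingular product set with condition number at most $\kappa$. Then the method returns a point within $\epsilon$ of $x^*$ after at most*
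$$1+n\log_2\frac R\epsilon+n3^n\log_2(24\sqrt n\kappa)$$
*evaluations of $F$. The evaluation points are chosen from the signs of the components of $F$ alone.*

*Proof.* By Proposition 2(b), we may use Proposition 3(b) and Lemma 1 with $\sqrt n\kappa$ in place of $\kappa$. This gives
$$\log_2|H_0|\le n\log_2(R/\epsilon)+n(q+2)\log_2(24\sqrt n\kappa).$$
Here $q=(3^n-1)/2$, so $q+2\le3^n$. □

The exponential factors in these bounds come from searching for the enclosure. They disappear when it belongs to a known list of moderate length.

**Theorem 5.** *Let $K$ compact convex nonsingular sets be given, each with condition number at most $\kappa$. Suppose that a positive multiple of one of them, not known to the solver, is an enclosure of $F$ at $x^*$ on $B(x_0,32\kappa R)$. Then a deterministic method finds a point within $\epsilon$ of $x^*$ with at most*
$$1+(n+1)\Big[\ln K+n\ln\frac{96\kappa^2R}{\epsilon}\Big]$$
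*evaluations of $F$.*

*Proof.* Take one test from Proposition 3(c) for each set, and apply Lemma 1 and (10). □

*Remark 1.* The sets $H_k$ are very large, and we make no claim of polynomial arithmetic cost. Under the sign rule, Step 1 can be carried out by a finite grid search. Indeed, any point with $\|G(z,t)\|_1<1$ is balanced, because the number of accepting hypotheses is an integer.

The following example shows that nonsingularity without convexity is not enough, even when the enclosure is known.

*Example 2.* Let $\kappa>1$, and let $\mathcal A$ consist of the matrices $sQ$ with $Q$ orthogonal and $1/\kappa\le s\le1$. For $x^*\in B$, put
$$F(x)=\min\{\|x-x^*\|,\ (1+\|x\|)/\kappa\}\,e_1 .$$
Then $\|x-x^*\|/\kappa\le\|F(x)\|\le\|x-x^*\|$. Hence $\mathcal A$ is a nonsingular enclosure on $R^n$ with condition number $\kappa$.

If $\|x-x^*\|>2/(\kappa-1)$, then $F(x)=(1+\|x\|)e_1/\kappa$, which does not depend on $x^*$. Give these answers to a deterministic method that makes fewer than $\frac12((\kappa-1)/2)^n$ evaluations. By comparing volumes, some $x^*\in B$ is farther than $2/(\kappa-1)$ from every evaluated point and farther than $1/2$ from the returned point. The method therefore fails to reach accuracy $1/2$.

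## 5. Case studies

### 5.1. The Clarke generalized Jacobian and point-based approximations

The theorem of Qi and Sun [14, Theorem 3.2] gives local superlinear convergence of the generalized Newton iteration if $F$ is semi-smooth at $x^*$ and $\partial F(x^*)$ is nonsingular. We show that, without the first assumption, a linear rate independent of the equation is still attainable. The method needs no bound on $m$ or $\kappa$.

Let $\hat x_N$ denote a point of least residual norm among the first $N$ points evaluated.

**Theorem 6.** *Let $X\subset R^n$ be a closed ball. There is a deterministic method, depending only on $X$ and evaluating $F$ only in $X$, with the following property. Suppose that $F$ is continuous on $X$ and has exactly one zero $x^*$ there, with $x^*\in\operatorname{int}X$. Suppose also that $F$ has a convex nonsingular enclosure on some neighbourhood of $x^*$. Then the method either finds $x^*$ or satisfies*
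$$\limsup_{N\to\infty}\|\hat x_N-x^*\|^{1/N}\le\exp\Big(-\frac1{n(n+1)}\Big).\tag{13}$$
*A second such method attains the bound $2^{-1/n}$ whenever the enclosure is also a product set.*

*Proof.* Enumerate all tuples $(c_1,R_1,m,\kappa,\Lambda)$ in which $c_1$ is a rational vector, $R_1>0$ is rational, and $m,\kappa,\Lambda$ are positive integers. Try the tuples in turn, stopping if a zero is found.

A trial consists of stages $j=1,2,\dots$. At stage $j$, abandon the trial if $B(c_j,32\kappa R_j)\not\subset X$. Otherwise run the method of Theorem 3 with center $c_j$, radius $R_j$ and accuracy $R_{j+1}=e^{-j}R_j$. Call its output $c_{j+1}$, and abandon the trial if $\|F(c_{j+1})\|>\Lambda R_{j+1}$.

By Lemma 1(a), stage $j$ costs at most $\nu j+C$ evaluations, whether or not the tuple is correct. Here $\nu=n(n+1)$, and $C$ depends only on $n$ and the tuple.

Let the enclosure hold on $B(x^*,r)\subset X$. By Proposition 2(a), it is $(m,\kappa)$-regular for some integers $m,\kappa$. Choose $\Lambda\ge\beta$, then $R_1$ with $(32\kappa+1)R_1\le r$, and then $c_1$ with $\|c_1-x^*\|\le R_1$. By induction and Theorem 3, $\|c_j-x^*\|\le R_j$ for every $j$. In view of (2), this trial is never abandoned.

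Consequently, after finitely many evaluations the search enters a trial that it never leaves. If $J$ stages of that trial are complete after $N$ evaluations in total, then $N\le\nu J^2/2+O(J)$. Therefore
$$\|F(\hat x_N)\|\le\Lambda R_1e^{-J(J+1)/2}\le\exp\big(-N/\nu+O(\sqrt N)\big).$$
Compactness of $X$ and uniqueness of the zero imply $\hat x_N\to x^*$. Inequality (2) now gives (13).

For product sets, use Theorem 4 with the corresponding balls. The same argument applies with $\nu=n/\ln2$. □

**Corollary 1.** *Let $F$ be continuous on a closed ball $X$, with a unique zero $x^*$ that lies in $\operatorname{int}X$. The first method of Theorem 6 finds $x^*$ or satisfies (13) in each of the following cases:*

*(a) $F$ is Lipschitz near $x^*$ and $\partial F(x^*)$ is nonsingular;*

*(b) $F$ has a PBSVA that is Hausdorff upper semi-continuous at $x^*$, with $\mathcal AF(x^*)$ compact, convex and nonsingular.*

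*Proof.* If $\mathcal A$ is compact, convex and nonsingular, so is $\mathcal A+\tau B$ for small $\tau$. In case (a), use the upper semi-continuity of $\partial F$ and Proposition 1(a). In case (b), use Proposition 1(b). □

In case (b), the method never uses an element of $\mathcal AF$. The rate (13) is asymptotic, and the number of evaluations before it takes effect depends on $F$.

### 5.2. The C-subdifferential and complementarity problems

The product $\partial F_1(x)\times\cdots\times\partial F_n(x)$, known as the C-subdifferential, is often used in place of $\partial F(x)$; see [3]. For products, convexity comes at no extra cost. The determinant is linear in each row, so a positive lower bound on it passes from a product of sets to the product of their closed convex hulls.

**Corollary 2.** *Let $F:R^n\to R^n$ have a zero $x^*\in B(x_0,R)$, and let each $F_i$ have Lipschitz constant at most $1$. Suppose that, for a given $\delta>0$,*
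$$\det\big(\nabla F_1(x^1),\dots,\nabla F_n(x^n)\big)\ge\delta$$
*whenever each $F_i$ is differentiable at $x^i$. Then $x^*$ can be found to accuracy $\epsilon\le R$ with*
$$n\log_2(R/\epsilon)+O\big(n3^n\log(2n^n/\delta)\big)$$
*evaluations of $F$.*

*Proof.* Let $\mathcal A_i$ be the closed convex hull of the gradients of $F_i$. The product $\mathcal A$ of these sets contains every $\partial F(x)$, so it is an enclosure by Proposition 1(a). Its elements have determinant at least $\delta$ and norm at most $\sqrt n$. Hence $\operatorname{cond}\mathcal A\le n^{n/2}/\delta$, and Theorem 4 applies. □

Consider also the complementarity problem $F(x)=\min\{x,f(x)\}=0$, where $f$ is Lipschitz on $R^n$. Suppose that the gradients of $f_i$ lie in a compact set $\mathcal M_i$, and that every matrix in $\mathcal M_1\times\cdots\times\mathcal M_n$ has positive principal minors.

Replacing some rows of such a matrix by the corresponding rows of the identity leaves its determinant positive. Thus the product of the sets $\operatorname{conv}(\{e_i\}\cup\mathcal M_i)$ is nonsingular, and it is an enclosure at any solution. Theorem 4 applies with no knowledge of the sets $\mathcal M_i$ beyond a bound on the condition number of this product.

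### 5.3. Polytopes and interval matrices

For two further classes of unknown enclosures the number of evaluations is polynomial in the dimension.

**Corollary 3.** *Let $\|x_0-x^*\|\le R$ and $0<\epsilon\le R$. Suppose that $F$ has a nonsingular enclosure on $B(x_0,64\kappa R)$ with condition number at most a given $\kappa$.*

*(a) If the enclosure is an unknown polytope with at most a given number $r$ of vertices, then $O\big(n^2\ln(R/\epsilon)+rn^3\ln2\kappa\big)$ evaluations suffice for accuracy $\epsilon$.*

*(b) If it is an unknown interval matrix, then $O\big(n^2\ln(R/\epsilon)+n^3\ln2n\kappa\big)$ evaluations suffice.*

*Proof.* Normalize every set in the class under consideration so that $\beta=1$.

In (a), group the polytopes by rounding their $r$ vertices to a $1/(8\kappa)$-net of the unit ball of matrices. There are at most $(24\kappa)^{rn^2}$ groups. In (b), group the interval matrices by assigning each of their $2n^2$ endpoints to a subinterval of $[-1,1]$ of length at most $1/(4n\kappa)$. There are at most $(8n\kappa+1)^{2n^2}$ groups.

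In both cases, two members of a group are within Hausdorff distance $1/(4\kappa)$. Choose a member $\mathcal A'$ of each group. The convex set $\mathcal A'+\frac1{4\kappa}B$ contains every member of that group, is nonsingular, and has condition number at most $2\kappa$. Apply Theorem 5 to these sets. □

*Remark 2.* Two questions remain open. We do not know whether the factor $3^n$ in Theorem 4 can be replaced by a polynomial. Also, for a general convex enclosure, the number of sides supplied by Proposition 2(a) grows with $\kappa$. For that class we have obtained logarithmic dependence on $\kappa$ when the enclosure is known (Theorem 5), and an asymptotic rate independent of $\kappa$ when it is not (Theorem 6). We have not proved a bound polynomial in $\log\kappa$ for all unknown convex enclosures.
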